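# Obtaining Costly Unverifiable Valuations: A Short Proof

Claude

*Autonomous unpublished manuscript*

### The Appraiser Who Makes Up a Number

## Abstract

A principal wants a single risk-neutral agent to compute the value $v$ of her object, at cost $c$, and to report it, although she cannot check the report. Segal-Halevi, Alkoby, Sharbaf and Sarne showed that, when the object is worth $v$ to the agent, their random-price mechanism can be made strictly truthful if and only if $c<E[\max(0,v-E[v])]$. This note proves their theorem using only independence and elementary properties of expectation. The proof compares an honest agent with one who reports a random draw from the prior. The two pay the same amount on average, so the prices cancel and nothing has to be optimized. The same comparison shows that no mechanism based on transferring the object and money gives a strict incentive to compute $v$ at or above this threshold.

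**Keywords:** information elicitation; costly information; random-price mechanism

## 1 Introduction

Suppose you inherit a painting and ask a dealer what it is worth. A serious answer takes him a day of work. A plausible number takes him no time, and you cannot tell the two apart. A flat fee gives him no reason to do the work. He does have a reason if his answer might oblige him to buy the painting.

Segal-Halevi, Alkoby, Sharbaf and Sarne [6] turned this observation into a mechanism. Their main theorem determines exactly how expensive the work can be before the mechanism fails. Their proof finds the agent's best bids with and without information, and integrates by parts to express the resulting utilities in terms of the price distribution. It then maximizes the difference over all distributions, using Bauer's maximum principle, a description of the extreme points of the set of cdfs, and a final optimization in one variable. The aim of this note is to

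> *obtain the same exact threshold without solving the uninformed agent's bidding problem and without optimizing over price distributions.*

The idea is to examine one particular way of cheating: the agent draws a number from the prior and treats it as his appraisal. To the principal he looks exactly like an honest agent, so he wins as often and pays as much on average. His only disadvantage is that the objects he wins have average value. That disadvantage is at most the threshold, which proves necessity. Sufficiency follows by looking at a single price, the prior mean. The proof covers every prior on the value interval, with or without a density, and takes no limits (Section 3).

Two variants of the model need no further argument (Section 4). The necessity argument also applies to arbitrary mechanisms that transfer the object and money. For strict incentives, this confirms the conjecture of [6] that their threshold cannot be improved (Section 5). Section 6 compares the proof with earlier work, and Section 7 discusses its limits.

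## 2 The Model

The model is that of [6]. A *principal* owns an object of unknown value $v\in[v^{\min},v^{\max}]$, where $0\le v^{\min}<v^{\max}$. The prior distribution of $v$ is commonly known. Write
$$x^+:=\max(0,x),\qquad \mu:=E[v],\qquad D:=E[(v-\mu)^+].$$

A risk-neutral *agent* can learn $v$ privately at cost $c\ge 0$. His *gain* is the value of what he receives minus what he pays. His *utility* is his gain, less $c$ if he computed $v$. The principal commits to a mechanism and has no information about $v$ beyond the prior and the agent's actions.

In the *cooperative* strategy, the agent computes $v$ and bids it. In a *heuristic* strategy, he bids without computing $v$, so his bid is independent of $v$. As in [6], truthfulness is strict. A bidding mechanism is *truthful* if:

- **(T1)** for an agent who knows $v$, the unique optimal bid is $v$; and
- **(T2)** the cooperative strategy has strictly higher expected utility than every heuristic strategy.

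A heuristic bid may be random. Allowing this does not change (T2), because the expected utility of a random bid is an average of the expected utilities of fixed bids.

## 3 Truthfulness of the Value-Elicitation Mechanism

The mechanism of [6] is the following.

> **Mechanism 1.** Parameters: $\epsilon\in(0,1]$ and a cdf $G$ of nonnegative prices.
>
> 1. The principal draws a secret price $r$. With probability $\epsilon$ she draws it uniformly from $[v^{\min},v^{\max}]$, and otherwise she draws it from $G$.
> 2. The agent submits a bid $b\in[v^{\min},v^{\max}]$.
> 3. If $r\le b$, the agent buys the object at price $r$. Otherwise nothing changes hands.

Let $G^*$ be the distribution that puts all its mass on $\mu$. The next statement is Theorem 3.1 of [6], with an explicit range for $\epsilon$ in place of the assumption $\epsilon\to0$ made there.

**Theorem 1.** *Mechanism 1 can be made truthful if and only if $c<D$. More precisely:*

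*(a) If it is truthful for some $G$ and some $\epsilon$, then $c<D$.*

*(b) If $c<D$, then it is truthful with $G=G^*$ and any $0<\epsilon<1-c/D$.*

An example shows the cancellation on which the proof rests.

**Example.** The painting is worth 0 or 1000 with equal probability, so $\mu=500$ and $D=250$. Fix any price $0<r\le1000$. An honest dealer buys half the time and always gets a painting worth 1000, so he gains $(1000-r)/2$ on average. A dealer who chooses between the bids 0 and 1000 by a coin toss also buys half the time, and gains $(500-r)/2$. The difference is 250 at every such price.

**Proof of Theorem 1.** (a) Consider the heuristic agent who bids a fresh draw $v'$ from the prior, independent of $(v,r)$. Let $X$ be the indicator of the event $r\le v'$, in which he buys. Since $v$ is independent of $(v',r)$, his expected gain is $E[(\mu-r)X]$. Since $(v',r)$ has the same distribution as $(v,r)$, the cooperative agent's expected gain equals $E[(v'-r)X]$. By (T2), the second gain exceeds the first by more than $c$. Hence
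$$c<E[(v'-\mu)X]\le E[(v'-\mu)^+]=D. \tag{1}$$

(b) Given $v$ and $r$, every bid gains either $0$ or $v-r$, and the bid $v$ gains the larger of the two. So no bid ever does better than $v$. A bid $b\ne v$ does strictly worse when $r$ lies strictly between $b$ and $v$, which has positive probability because $\epsilon>0$. This proves (T1).

With probability $1-\epsilon$ the price is drawn from $G^*$ and equals $\mu$. Conditional on this, the cooperative agent's expected gain is $E[(v-\mu)^+]=D$, while a heuristic agent's is $E[v-\mu]\cdot\Pr[b\ge\mu]=0$. When the price is drawn uniformly, the cooperative agent gains at least as much as the heuristic one, by the previous paragraph. Overall he is ahead by at least $(1-\epsilon)D>c$. This proves (T2). ∎

**Remark.** Restricting bids to the value interval is only a convenience. If all real bids are allowed, the proofs of (a) and (T2) are unchanged. In (T1), a tie can then occur only when $v$ is an endpoint of the interval and $b$ lies beyond that endpoint. Such values have probability zero if the prior has a density, and in any case the principal recovers $v$ by rounding $b$ into the interval.

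## 4 Variants and Extensions

### 4.1 Different values

The principal's utility plays no part in the proof. If the object is worth $v_a$ to the agent and $v_p$ to the principal, Theorem 1 therefore holds for eliciting $v_a$, with threshold $E[(v_a-E[v_a])^+]$. This was also observed in [6].

### 4.2 Unbounded values

One example in [6] has an exponential prior, for which a uniform price on the value range is not defined. The proof uses the uniform distribution only to give positive probability to every open interval of values. For any prior on $[0,\infty)$ with finite mean, one may therefore replace it by an exponential distribution and allow all nonnegative bids. Theorem 1 then holds with the same proof. The expectations in part (a) are finite because $0\le rX\le v'$.

## 5 Alternative Mechanisms

Three different mechanisms in [6] have the same threshold. Part (a) of the conjecture in Section 6 of that paper says that no mechanism does better. Its Section 8 also conjectures that a truthful mechanism must sometimes sell the object. For strict incentives, both statements follow from the argument that gave (1).

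A *general mechanism* is any protocol, possibly randomized and with several rounds, that ends with the agent receiving a share $X\in[0,1]$ of the object and making a payment $P$ of either sign. His gain is $vX-P$. He may compute $v$ at any stage, and the coins of both parties are independent of $v$. The mechanism *strictly elicits* $v$ if the agent has a strategy $\sigma$, with $E|P|<\infty$, that

- computes and reports $v$ with probability one, and
- has strictly higher expected utility than every strategy that never computes $v$.

**Theorem 2.** *In the model of Section 2, a general mechanism that strictly elicits $v$ exists if and only if $c<D$. In any such mechanism, the share received under $\sigma$ satisfies $(v^{\max}-\mu)E[X]>c$. In particular, it is positive with positive probability.*

**Proof.** If $c<D$, Theorem 1(b) provides a mechanism. Conversely, suppose a mechanism strictly elicits $v$ through $\sigma$. Let the agent follow $\sigma$, except that when it tells him to compute $v$, he draws an independent $v'$ from the prior and uses that instead. Denote the outcome by $(X',P')$.

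This outcome is independent of $v$, so his expected gain is $E[\mu X'-P']$. The triple $(v',X',P')$ has the same distribution as $(v,X,P)$ has under $\sigma$, so the expected gain of $\sigma$ is $E[v'X'-P']$. Subtracting gives
$$c<E[(v'-\mu)X'].$$
The right side is at most $D$, and also at most $(v^{\max}-\mu)E[X']=(v^{\max}-\mu)E[X]$. ∎

Strictness matters here. If ties were resolved in the principal's favor, the argument would give weak inequalities, and for $c=0$ she could simply ask for $v$ and sell nothing.

## 6 Related Work

The model, Mechanism 1, the threshold $D$ and the distribution $G^*$ are all due to Segal-Halevi et al. [6]. References to their proof and conjectures concern the arXiv version. I have not seen the text of the later journal version.

Eliciting a known value by a random price goes back to Becker, DeGroot and Marschak [1]. The proof of (T1) is the classical dominance argument for their procedure and for Vickrey's auction [8]. The role of prices near the prior mean in encouraging buyers to learn also appears in Shi's work on auctions [7].

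The closest other results concern scoring rules. Li, Hartline, Shan and Wu [5] show that, among bounded rules for eliciting a one-dimensional mean, the incentive to acquire information is maximized by a utility function that is V-shaped at the prior mean. Chen and Yu [2] prove a related result by a pointwise comparison of convex functions. Both papers first represent a truthful rule by its convex utility function.

Their approach can be adapted to Theorem 1, and this is the shortest route I know of that draws on earlier work. One finds the best informed and uninformed bids, and shows that the advantage of being informed is $E[U(v)]-U(\mu)$, where $U$ is the integral of the price cdf. One then checks that $U(v)-U(\mu)\le(v-\mu)^+$. This makes rigorous the intuition offered in [6] and avoids Bauer's principle. The proof in Section 3 also dispenses with the best uninformed bid, the function $U$ and the bound on its growth. Its necessity half does not use the optimality of any bid, which is why it carries over to general protocols without a revelation principle.

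Two ingredients of that half are familiar elsewhere. Comparing informed reports with independent reports of the same distribution is a standard device in peer prediction, for example in Dasgupta and Ghosh [4]. The last inequality in (1), which is immediate from $0\le X\le1$, is a form of the Grüss-type covariance bound of Cheng and Sun [3]. What this note adds is the observation that these two ingredients replace the whole optimization in [6].

## 7 Discussion and Future Work

An agent can reproduce the distribution of an honest report without doing any work. When the report is unverifiable, his advantage from working is therefore at most the covariance between the object's value and the share he receives. This covariance is largest when he gets the object exactly when its value is above average, and the price $\mu$ achieves that.

*The principal's loss.* The results here concern the agent's incentives. Nothing is claimed about part (b) of the conjecture in [6], which concerns the principal's loss when the two parties value the object differently.

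*Risk aversion.* The payments cancel because the agent's utility is linear in money. A risk-averse agent can still imitate an honest one, but the comparison then depends on the payments. It would be interesting to know when it still gives the exact threshold.
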